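# Ex-Ante Nash Welfare Takes log\* n Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often an algorithm with small memory must read a universe of elements to compute a fair lottery over its subsets of size at most $k$. There are $n$ agents with monotone submodular valuations. As in the ex-ante framework of Becker, Kodric and Vinci, a lottery is judged by aggregating the agents' expected values.

For the Nash social welfare, we prove that the best ratio attainable in $r$ passes is $\Theta(1/\log^{(r)} n)$, with constants independent of $r$. A constant ratio therefore takes $\log^* n\pm O(1)$ passes. Another $O(1/\varepsilon)$ passes give the ratio $1-1/e-\varepsilon$, with memory near-linear in $n+k$. The lower bound is unconditional and holds already for $k=1$.

For $p$-means, a constant ratio takes one pass if $p>0$, and $\ln\ln n/\ln(1+1/|p|)\pm O_p(1)$ passes if $p<0$.

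## 1 Introduction

Suppose that an authority selects a few alternatives on behalf of many agents. Every fixed selection may leave some agents with nothing, while a lottery can give each of them a reasonable expected utility. A health agency, for instance, may randomize over $k$ channels through which to inform $n$ communities. If the catalogue of channels is too large to store, the agency must scan it, perhaps repeatedly. Fairness makes this harder, because the worth of a channel depends on which communities the rest of the catalogue can serve.

**Ex-Ante Maximization in a Stream.** We use the framework of Becker, Kodric and Vinci (henceforth BKV). Let $U$ be a universe of $m$ elements, and let $\mathbf f=(f_1,\dots,f_n)$ be non-negative monotone submodular functions on $U$. For a concave aggregation function $g$, the problem is

$$\mathrm{opt}:=\max\{g(\mathbb E_{S\sim\mathcal D}[\mathbf f(S)]) : \mathcal D\text{ is a lottery over sets of size at most }k\}.\tag{1}$$

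We consider the $p$-means $g_p(\mathbf u)=(\frac1n\sum_i u_i^p)^{1/p}$ for $p\le 1$. The Nash social welfare $g_0$ is the geometric mean.

BKV obtain the ratio $1-1/e-\varepsilon$ for a broad class of functions $g$. Their probabilistic greedy algorithm solves $k$ concave programs, each over all of $U$. For the sum $g_1$, far less access is needed. One pass gives $1/2-\varepsilon$ (Badanidiyuru et al. 2014), and $O(1/\varepsilon)$ passes give $1-1/e-\varepsilon$ (Norouzi-Fard et al. 2018; Huang and Kakimura 2018). This suggests our question: *if a fairer aggregation function costs nothing in the approximation ratio, does it cost passes?*

**Remark 1.1.** For item assignment, BKV sketch a procedure that sweeps the items once, and state a ratio of $1/2-\varepsilon$ for general $g$. This may suggest that the answer is no, but the sketched procedure does not have that ratio. Take $n$ items, let agent $i$ have additive value 1 for each item $j\le i$, and let $g=\min$. The optimum is 1. As $\varepsilon\to0$, the first greedy step splits item 1 evenly, so agent 1 ends with $1/n+o(1)$. We use none of their results below.

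## 2 Settings, Contribution and Techniques

The elements arrive in an adversarial order, the same in each pass. After the last pass, the algorithm outputs a random set $S$ with $|S|\le k$. It has *ratio* $\gamma$ if $g(\mathbb E[\mathbf f(S)])\ge\gamma\cdot\mathrm{opt}$ on every input, where the expectation is over all its random choices. Table 1 summarizes our results. We know of no earlier multi-pass bounds for (1) with $-\infty<p\le0$.

| Aggregation | Best ratio in $r$ passes | Passes for a constant ratio |
|---|---|---|
| $0<p\le1$ | $\Theta_p(1)$ | $1$ |
| $p=0$ | $\Theta(1/\log^{(r)}n)$ | $\log^*n\pm O(1)$ |
| $p=-q<0$ | $\Theta_q(1)\cdot n^{-\Theta_q(\beta^r)}$, where $\beta=\frac q{q+1}$ | $\frac{\ln\ln n}{\ln(1+1/q)}\pm O_q(1)$ |

Table 1: Results for $\mathrm{poly}(n,\log m)$ memory, when $k$ and the value bound $\Phi$ are polynomial in $n$. The case $p=1$ was known.

**Algorithms.** We combine decreasing thresholds (Badanidiyuru and Vondrák 2014) with a logarithmic potential. Our analysis of one pass adapts an argument from online allocation, where it gives logarithmic competitive ratios for private and public goods (Banerjee et al. 2022, 2023). The exponent $q/(q+1)$ also appears in that literature (Huang et al. 2025).

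We observe that the argument can be iterated: a pass that starts within a factor $\rho$ of the optimum ends within about $\ln\rho$. The first $\log^*n$ passes together use only an $\varepsilon$ fraction of the cardinality budget.

**Lower Bounds.** Online lower bounds rely on irrevocable decisions, so they do not apply here. We start from Chakrabarti and Wirth (2016), who encode tree pointer jumping in nested sets to obtain pass lower bounds for set cover. Assadi and Sundaresan (2026) give stronger bounds for that problem. Our construction for $p<0$ is a weighted version of the Chakrabarti–Wirth construction.

Such a construction hides what is useful to one small group of agents, which barely affects the Nash welfare. Our main technical contribution is a recursion that hides the useful element of every agent at once. Each level defeats one more pass and exponentiates the range of values, while all levels together lose only a constant factor in the gap.

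For a single submodular function, $\Omega(1/\varepsilon)$ passes are needed to reach $1-1/e-\varepsilon$ with near-linear memory and polynomially many queries (arXiv:2612.11684). So neither term of $\log^*n+O(1/\varepsilon)$ can be dropped for such algorithms. Earlier work on fair streaming submodular maximization (El Halabi et al. 2020) concerns a different notion, namely quotas on the selected elements.

**Assumptions on the Input.** Like BKV, we assume that $1\le\max_{|S|\le k}f_i(S)\le\Phi$ for all $i$, where $\Phi$ is known. Our algorithms make value queries only on stored elements and the current one.

In our lower bounds, valuations are additive, and each arriving element shows its name and its $n$ values. The algorithm keeps $W$ bits between arrivals, while computation and random bits are free. Each element is described by $O(n+\log m)$ bits, so these bounds also cover oracle algorithms that store few elements.

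**Some Preliminaries.** Let $\log^{(0)}y=y$ and $\log^{(r)}y=\max\{1,\ln\log^{(r-1)}y\}$. Let $\log^*y$ be the least $r$ with $\log^{(r)}y=1$.

For $\mathbf x\in\mathbb R_{\ge0}^U$, let $R(\mathbf x)$ contain each $j$ independently with probability $1-e^{-x_j}$. Define

$$F_i(\mathbf x)=\mathbb E[f_i(R(\mathbf x))],\qquad d_{ij}(\mathbf x)=\mathbb E[f_i(R(\mathbf x)\cup j)-f_i(R(\mathbf x))].$$

The following facts are standard; for the rounding in part 4, compare Dughmi (2011).

**Claim 2.1.**
1. $F_i$ is non-decreasing, $d_{ij}$ is non-increasing, and $0\le d_{ij}\le\Phi$.
2. Increasing $x_j$ by $\delta$ increases $F_i$ by $(1-e^{-\delta})d_{ij}(\mathbf x)$.
3. $f_i(S)\le F_i(\mathbf x)+\sum_{j\in S}d_{ij}(\mathbf x)$ for every $S$.
4. Let $\|\mathbf x\|_1\le k$. Form $S$ by $k$ independent draws, each yielding $j$ with probability $x_j/k$ and nothing with the remaining probability. Then $\mathbb E[f_i(S)]\ge F_i(\mathbf x)$.

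*Proof.* Parts 1 and 3 follow from monotonicity and submodularity. The increase in part 2 amounts to adding $j$ independently with probability $1-e^{-\delta}$. For part 4, the expected value $a_\ell$ of $\ell$ draws is concave in $\ell$. If $Z$ is Poisson with mean $k$, then $Z$ draws produce $R(\mathbf x)$. Hence $F_i(\mathbf x)=\mathbb E[a_Z]\le a_k$. □

## 3 Threshold Greedy for Nash Welfare

In this section we prove the following theorem.

**Theorem 3.1.** *Let $g=g_0$.*

*(a) For every $r\ge1$, there is an $r$-pass algorithm with ratio $\Omega(1/\log^{(r)}(nk\Phi))$ that stores $O(k+n\log(2nk\Phi))$ elements and numbers.*

*(b) For every $\varepsilon\in(0,1)$, there is an algorithm with ratio $1-1/e-\varepsilon$ that makes $\log^*(nk\Phi)+O(1/\varepsilon)$ passes and stores $O(\varepsilon^{-1}(k+n\log(2nk\Phi/\varepsilon)))$ elements and numbers.*

*The running times are polynomial in $n,m,\Phi,1/\varepsilon$, and all hidden constants are absolute.*

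### 3.1 Algorithm

We describe the algorithm for any fixed $p<1$, since Section 5 reuses it. Let $\phi(y)=y^p/p$, or $\phi(y)=\ln y$ if $p=0$. Fix $\eta\in(0,1/25]$ and put

$$b=\frac{\eta}{nk},\qquad \mu=1+\frac\Phi b,\qquad u_i(\mathbf x)=b+F_i(\mathbf x),\qquad G(\mathbf x)=g_p(\mathbf u(\mathbf x)).$$

Then $\phi(G)=\frac1n\sum_i\phi(u_i)$. Let $G^*\ge\mathrm{opt}$ be the optimum of (1) after adding $b$ to every $f_i$. By Claim 2.1(4),

$$b\le G(\mathbf x)\le G^*\le\mu b\qquad\text{whenever }\|\mathbf x\|_1\le k.\tag{2}$$

The *score* of an element $j$ is

$$\sigma_j(\mathbf x)=\frac kn\sum_i\phi'(u_i(\mathbf x))\,d_{ij}(\mathbf x).$$

It is non-increasing in $\mathbf x$. A pass with threshold $\tau$ uses the step size

$$\delta=\eta\min\{1,k/(n\tau)\}\ \text{ if }p=0,\qquad \delta=\frac{\eta}{2(2-p)\mu}\ \text{ otherwise}.$$

It also uses estimates $\hat\sigma_j$ of the scores with additive error at most $\eta\tau/2$.

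**Algorithm 1:** `threshold_greedy`

1. Set $\mathbf x=\mathbf 0$. During the first pass, record a most valuable singleton for each agent.
2. For each threshold $\tau$ in a given list, make one pass. When $j$ arrives, increase $x_j$ by $\delta$ as long as $\hat\sigma_j(\mathbf x)>(1-\eta/2)\tau$. If a step would make $\|\mathbf x\|_1>k$, omit it and *freeze* $\mathbf x$ for the rest of the run.
3. With probability $\eta$, output the recorded singleton of a uniformly random agent. Otherwise output $k$ draws as in Claim 2.1(4).

Both $F_i$ and $d_{ij}$ are expectations of polynomially bounded variables that can be sampled from the stored elements, and $u_i\ge b$. By Hoeffding's inequality, polynomially many samples per estimate make all estimates accurate with probability at least $1-\eta$. We analyze this event, and abort any run that exceeds the memory bound proved for it.

An agent's recorded singleton is worth at least $1/k$ to her. Given $\mathbf x$, agent $i$ therefore expects at least $b+(1-\eta)F_i(\mathbf x)\ge(1-\eta)u_i(\mathbf x)$. Since $g_p$ is concave and homogeneous, a guarantee $G\ge\gamma G^*$ on accurate runs gives the ratio $(1-\eta)^2\gamma$.

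### 3.2 Approximation Guarantee

**Lemma 3.2.** *Consider a pass with threshold $\tau$.*

*(i) Each step increases $\phi(G)$ by at least $(1-2\eta)\tau\delta/k$.*

*(ii) If the pass ends without freezing, then $(G^*-G)\,\phi'(G)\le\tau$ from then on.*

*Proof.* (i) A step requires $\sigma_j\ge(1-\eta)\tau$. Put $\delta'=1-e^{-\delta}\ge(1-\eta/2)\delta$. For $p=0$, the increase is

$$\frac1n\sum_i\ln\Big(1+\frac{\delta'd_{ij}}{u_i}\Big)\ge\frac1n\ln\Big(1+\frac{\delta'n\sigma_j}k\Big)\ge\frac1n\ln(1+y),$$

where $y=(1-\eta)(1-\eta/2)\delta n\tau/k\le\eta$. Now use $\ln(1+y)\ge(1-\eta/2)y$.

For $p\ne0$, each $u_i$ grows by a factor of at most $1+\delta\mu$. Hence $\phi'(u_i)$ retains a fraction at least $(1+\delta\mu)^{p-1}\ge1-\eta/2$ of its value. The increase is thus at least $(1-\eta/2)\delta'\sigma_j/k$, which suffices.

(ii) Each score is at most $\tau$ when the pass leaves its element, and it never increases. Let $\mathbf u^*$ be a utility vector attaining $G^*$. Averaging Claim 2.1(3) over the corresponding lottery gives

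$$\frac1n\sum_i\phi'(u_i)(u_i^*-u_i)\le\tau.$$

The left side equals $\phi'(G)\,\nabla g_p(\mathbf u)\cdot(\mathbf u^*-\mathbf u)$. By concavity of $g_p$, this is at least $\phi'(G)(G^*-G)$. □

*Proof of Theorem 3.1.* Write $\Gamma=\ln(G^*/G)$. By (2), we have $0\le\Gamma\le\ln\mu$. By Lemma 3.2(ii), a completed pass with threshold $\tau$ ensures $e^\Gamma-1\le\tau$.

*Memory.* Each step either adds $\eta$ to $\|\mathbf x\|_1$ or decreases $\Gamma$ by at least $(1-2\eta)\eta/n$. There are therefore $O((k+n\ln\mu)/\eta)$ steps, and each stores at most one new element.

*First stage.* Let $r\le\log^*\mu$ and $\lambda_s=\log^{(s)}\mu$. Define $\tau_s=\eta^{-2}2^{r-s}\lambda_s$ for $0\le s\le r$, and use the thresholds $\tau_1,\dots,\tau_r$. At the start of pass $s$,

$$\Gamma\le\ln(1+\tau_{s-1})\le\big(\ln(4e/\eta^2)+(r-s)\ln2\big)\lambda_s.$$

For $s=1$, the first inequality holds because $\tau_0\ge\mu$. By Lemma 3.2(i), throughout these passes

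$$\frac{\|\mathbf x\|_1}k\le\sum_{s=1}^r\frac{\ln(1+\tau_{s-1})}{(1-2\eta)\tau_s}\le\frac{2\eta^2\ln(8e/\eta^2)}{1-2\eta}\le\eta.$$

So $\mathbf x$ is not frozen, and the stage ends with $G^*/G\le1+\eta^{-2}\lambda_r$. Taking $\eta=1/25$ proves (a); passes beyond $\log^*\mu$ are left unused.

*Second stage.* For (b), take $\eta=\varepsilon/25$ and $r=\log^*\mu$, so that $\tau_r=\eta^{-2}$. Continue with the thresholds $(\ell\eta)^{-2}$ for $\ell=2,\dots,\lceil2/\eta\rceil$. If $\mathbf x$ is never frozen, then $G\ge\frac45G^*$ at the end. Otherwise the second stage adds at least $(1-2\eta)k$ to $\|\mathbf x\|_1$.

During the pass with threshold $\tau=(\ell\eta)^{-2}$, the previous pass guarantees $y:=(\ell-1)\eta\le(e^\Gamma-1)^{-1/2}$. Hence

$$\frac1\tau\le y^2+3\eta y\le\psi(\Gamma):=\frac1{e^\Gamma-1}+\frac{3\eta}{\sqrt{e^\Gamma-1}}.$$

Since $\psi$ is decreasing, a step that takes $\Gamma'$ to $\Gamma''$ satisfies

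$$(1-2\eta)\frac\delta k\le\frac{\Gamma'-\Gamma''}\tau\le\int_{\Gamma''}^{\Gamma'}\psi(z)\,dz.$$

Sum over the steps and use $\int_0^\infty(e^z-1)^{-1/2}dz=\pi$. If the final $\Gamma$ is positive, then

$$(1-2\eta)^2\le-\ln(1-e^{-\Gamma})+3\pi\eta.$$

In all cases $G/G^*=e^{-\Gamma}\ge1-e^{-1+14\eta}\ge1-1/e-14\eta$. The ratio is thus at least $1-1/e-16\eta$. □

## 4 Lower Bound for Nash Welfare

We now show that part (a) of Theorem 3.1 is optimal for every number of passes.

**Theorem 4.1.** *There is an absolute constant $c$ such that the following holds for all $n,k,r\ge1$ and $1\le W\le2^{\sqrt n}$. Every randomized $r$-pass algorithm with $W$ bits of memory has ratio at most $c/\log^{(r)}n$ for $g_0$ on some instance with $n$ additive agents, $\Phi=1$ and $m\le k(nW)^{r+2}$.*

In particular, ratio $\gamma$ with $\mathrm{poly}(n,\log m)$ memory requires $\log^*n-\log^*(c/\gamma)$ passes. By enlarging $c$, we may assume that $n$ is large. Throughout, let $t=nW$.

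We describe instances by vectors $\mathbf v_j\in[0,1]^n$. The stream contains $k$ consecutive copies of each $j$, and each copy is worth $v_{ij}/k$ to agent $i$. Pad the output to size $k$ with dummies, and choose one member uniformly. We call it the algorithm's *pick*. If the pick is a copy of $j$ with probability $x_j$, then

$$\mathbb E[\mathbf f(S)]=\sum_jx_j\mathbf v_j,\qquad\sum_jx_j\le1.\tag{3}$$

Conversely, every such combination is attained by a feasible lottery. We can therefore ignore $k$.

### 4.1 Two Tools

The first tool is a small-probability form of the tree pointer jumping bound of Chakrabarti, Cormode and McGregor (2008). We include its standard round elimination proof.

In a complete $t$-ary tree of depth $r+1$, every inner node points to an independent uniformly random child. Player $\ell\in[r+1]$ knows the pointers at depth $\ell-1$. In each of $r$ rounds, players $r+1,r,\dots,1$ broadcast $W$ bits each, in that order.

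**Lemma 4.2.** *A guess computed from the transcript and shared random bits equals the leaf reached from the root with probability at most $1/t+r\sqrt{rW/t}$.*

*Proof.* We use induction on $r$; the case $r=0$ is clear. By averaging, fix the random bits. Let $T$ be the first-round messages of players $r+1,\dots,2$. Let $J$ be the root pointer, and let $Y_a$ be the pointers in the $a$-th subtree of the root.

The $Y_a$ are independent, so $\sum_aI(Y_a;T)\le rW$. Moreover, $J$ is independent of $(T,Y_1,\dots,Y_t)$. By Pinsker's and Jensen's inequalities, the law of $Y_J$ given $(T,J)$ has expected total variation distance at most $\sqrt{rW/t}$ from uniform.

Fix $(T,J)$. A transcript defines a product set of inputs, so the players' inputs remain independent. Suppose that players $2,\dots,r+1$ are given only their parts of $Y_J$. Each can sample the rest of her input conditionally on her part and on $T$, choosing arbitrarily if her part has probability zero. They can then run the remaining $r-1$ rounds, since player 1's messages are determined by $J$ and the transcript.

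This is a protocol for depth $r$. Under the conditional law of $Y_J$, it has the original conditional success probability. Under the uniform law, the induction hypothesis bounds its success probability. Adding the expected distance proves the lemma. □

For $t=nW$, $r\le\log_2n$ and large $n$, the bound is at most $n^{-1/4}$.

The second tool provides many ways to partition a set one part at a time. We use that a hypergeometric variable with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$ (Hoeffding 1963).

**Lemma 4.3.** *Let $|X|=LN$ with $N\ge12L^2\ln t$. There are $N$-element sets $C_X(\mathbf a)\subseteq X$, indexed by the strings $\mathbf a$ over $[t]$ of length $1,\dots,L$, with the following properties.*

*(i) For every string of length $L$, the sets of its non-empty prefixes partition $X$.*

*(ii) If $\mathbf a$ has length $s$, and $\mathbf a'$ has length at least $s$ and first differs from $\mathbf a$ at position $s$, then*

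$$|C_X(\mathbf a)\cap C_X(\mathbf a')|\le\frac{2N}{L-s+1}.$$

*Proof.* Choose $C_X(\mathbf a)$ uniformly among the $N$-element subsets that avoid the sets of the proper prefixes of $\mathbf a$. This gives (i).

For (ii), condition on the sets of all prefixes of $\mathbf a'$. Then $C_X(\mathbf a)$ is a uniform $N$-subset of a set of size $(L-s+1)N$ containing $C_X(\mathbf a')$. So (ii) fails for this pair with probability at most $e^{-N/(3L)}\le t^{-4L}$. There are fewer than $4t^{2L}\le t^{4L}$ pairs. □

### 4.2 The Hard Instances

One level of the construction consists of phases. Each phase offers $t$ candidate groups among the agents that remain, and each group carries its own instance of the next level. A hidden pointer selects the group that leaves after the phase. Values double from phase to phase, so the departing group depends mostly on its own sub-instance. The algorithm learns which sub-instance that is only after it has gone by.

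**Parameters.** Let $\rho=\lfloor\log^{(r)}n/20\rfloor$. We may assume $\rho\ge3$, as the theorem is otherwise trivial. Define

$$B_r=1,\qquad L_\ell=\rho B_\ell^2,\qquad B_{\ell-1}=B_\ell L_\ell2^{L_\ell},\qquad P=L_1\cdots L_r.$$

Thus $B_\ell=\prod_{a=\ell+1}^rL_a2^{L_a}$ and $L_{\ell-1}=L_\ell^34^{L_\ell}\le e^{2.5L_\ell}$. Downward induction gives $20L_\ell\le\log^{(\ell)}n$ for $1\le\ell\le r$. Consequently,

$$2^r\le\rho P\le\rho B_0\le L_0\le n^{1/8}.\tag{4}$$

We assume for now that $P$ divides $n$.

**Nodes and Pointers.** A node of depth $\ell\le r$ is a sequence $w=((s_1,c_1),\dots,(s_\ell,c_\ell))$ of *phases* $s_a\in[L_a]$ and *candidates* $c_a\in[t]$. Write $w_{<a}$ for its prefix of length $a-1$.

A node $w$ of depth $\ell-1<r$ has pointers $\pi(w,1),\dots,\pi(w,L_\ell)$. A node of depth $r$ has one pointer $\pi(w)$. All pointers are independent and uniform in $[t]$.

Fix the families of Lemma 4.3 in advance. Assign agents to nodes by $X_\emptyset=[n]$ and

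$$X_{w(s,c)}=C_{X_w}\big(\pi(w,1),\dots,\pi(w,s-1),c\big),\tag{5}$$

using $L=L_\ell$ when $w$ has depth $\ell-1$. The lemma applies because $N\ge n/P\ge n^{7/8}$, while $12L^2\ln t=O(n^{3/4})$.

**Elements.** Let $w$ have depth $r$ and phases $\mathbf s=(s_1,\dots,s_r)$, and put $h(\mathbf s)=\prod_\ell2^{s_\ell-L_\ell}$. For each $c\in[t]$, there is an element named $(w,c)$. Its vector is $h(\mathbf s)\mathbb 1_{X_w}$ if $c=\pi(w)$, and zero otherwise.

The elements with phases $\mathbf s$ form a *block*. Blocks arrive in lexicographic order, each in a fixed internal order. They are followed by the $n$ unit vectors, which ensure $\Phi=1$. Including copies, $m=k(Pt^{r+1}+n)\le kt^{r+2}$.

**Keys.** A node is *true* if $c_a=\pi(w_{<a},s_a)$ for all $a$. Each of the $P$ blocks has exactly one true node $w$ of depth $r$. We call $(w,\pi(w))$ the *key* of that block.

By Lemma 4.3(i), the supports of the keys partition the agents into equal parts. Let $\mathbf s(i)$ be the block whose key serves agent $i$, and let $y_i=h(\mathbf s(i))$. Choosing a uniformly random key shows that

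$$\mathrm{opt}\ge g_0(\mathbf y)/P.\tag{6}$$

### 4.3 Analysis

We first show that a good lottery must use the keys.

**Lemma 4.4.** *Fix the pointers. If the pick is a key with probability $\xi$, then $g_0(\mathbb E[\mathbf f(S)])\le e^2(\xi+4/\rho)\,g_0(\mathbf y)/P$.*

*Proof.* Few agents remain in the last phases of a level, so the candidate groups there overlap heavily. We discount those phases. Put

$$H_\ell=\rho B_\ell,\qquad\kappa_\ell(s)=\max\Big\{1,\frac{H_\ell}{L_\ell-s+1}\Big\},\qquad z_i=y_i\prod_{\ell=1}^r\kappa_\ell(s_\ell(i)).$$

For a uniformly random agent, $s_\ell(i)$ is uniform in $[L_\ell]$. Also $\prod_s\kappa_\ell(s)=H_\ell^{H_\ell}/H_\ell!\le e^{H_\ell}$. Hence

$$\frac{g_0(\mathbf z)}{g_0(\mathbf y)}\le\exp\Big(\sum_{\ell=1}^r\frac{H_\ell}{L_\ell}\Big)=\exp\Big(\sum_{\ell=1}^r\frac1{B_\ell}\Big)\le e^2.$$

Define the weight of element $j$ as $\omega_j=\frac Pn\sum_iv_{ij}/z_i$. By (3) and the AM–GM inequality,

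$$g_0(\mathbb E[\mathbf f(S)])\le g_0(\mathbf z)\cdot\frac1n\sum_i\frac{\mathbb E[f_i(S)]}{z_i}\le\frac{e^2g_0(\mathbf y)}P\sum_jx_j\omega_j.$$

A key has weight at most 1. It remains to show that every other element has weight at most $4/\rho$. A unit vector has weight at most $\frac Pn\prod_\ell2^{L_\ell}=B_0/n\le1/\rho$.

Any other non-zero element $j$ belongs to a node $w$ that is not true. Let $\ell$ be the first level at which $w$ departs from the pointers. Write $w'=w_{<\ell}$, $s=s_\ell$ and $N=n/(L_1\cdots L_\ell)$. The support of $\mathbf v_j$ lies in $C=X_{w'(s,c_\ell)}$.

The sets $A_{s'}=X_{w'(s',\pi(w',s'))}$, for $s'\in[L_\ell]$, partition $X_{w'}$. By Lemma 4.3, the set $C$ is disjoint from $A_{s'}$ for $s'<s$. For $s'\ge s$, the lemma gives

$$\frac{|C\cap A_{s'}|}{\kappa_\ell(s')}\le\frac{2N}{(L_\ell-s'+1)\kappa_\ell(s')}\le\frac{2N}{H_\ell}.$$

An agent $i\in A_{s'}$ shares the first $\ell-1$ phases of $w$ and has $s_\ell(i)=s'$. Therefore

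$$\frac{v_{ij}}{z_i}\le\frac{2^{s-s'}}{\kappa_\ell(s')}\prod_{a>\ell}2^{L_a}.$$

Since $PN/n=\prod_{a>\ell}L_a$, we conclude that

$$\omega_j\le\frac{2B_\ell}{H_\ell}\sum_{s'\ge s}2^{s-s'}\le\frac4\rho.\qquad\square$$

Next we show that the algorithm cannot find the keys.

**Lemma 4.5.** *For each block $\mathbf s^*$, the pick is its key with probability at most $n^{-1/4}$, over the pointers and the algorithm's random choices.*

*Proof.* For $\ell\le r$, give player $\ell$ all pointers $\pi(w,s^*_\ell)$ for which $w$ has depth $\ell-1$ and phases $s_1^*,\dots,s^*_{\ell-1}$. Give player $r+1$ the pointers $\pi(w)$ of block $\mathbf s^*$. Treat all other pointers as shared randomness. Indexed by candidate sequences, the players' pointers form the tree of Lemma 4.2, and the leaf reached from the root is the key of $\mathbf s^*$.

By (5), the vector of $(w,c)$ depends only on $\pi(w)$ and on the pointers $\pi(w_{<a},s')$ with $s'<s_a$. This has three consequences.

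- Blocks before $\mathbf s^*$ depend on no player's input.
- Block $\mathbf s^*$ depends only on the input of player $r+1$.
- A later block that first differs from $\mathbf s^*$ at position $\ell$ depends only on the input of player $\ell$.

In lexicographic order, the later blocks appear grouped by $\ell=r,r-1,\dots,1$. The players can therefore simulate one pass in one round, each broadcasting the memory state at the end of her segment. Player 1 also processes the unit vectors. The pick is computed from the final state and random bits, so Lemma 4.2 applies. □

*Proof of Theorem 4.1.* By Lemma 4.5 and (4), the expectation of $\xi$ over the pointers is at most $Pn^{-1/4}\le1/\rho$. Fix pointers with $\xi\le1/\rho$. By Lemma 4.4 and (6), the ratio on this instance is at most $\theta=5e^2/\rho=O(1/\log^{(r)}n)$.

If $P$ does not divide $n$, use the construction on $n'=P\lfloor n/P\rfloor$ agents; all size conditions above have enough slack. Let the other agents have entry 1 in every vector. The bound becomes $\theta^{n'/n}\le\theta\rho^{P/n}\le2\theta$. □

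## 5 Other p-Means

Finally, we show that $p=0$ is the only exponent with this behavior.

**Theorem 5.1.** *Fix $p<1$ with $p\neq0$. For $p<0$, write $q=-p$ and $\beta=q/(q+1)$.*

*(a) With $\mathrm{poly}(n,k,\Phi,\log m)$ memory, one pass achieves ratio $\Omega_p(1)$ if $p>0$, and $r$ passes achieve ratio $\Omega_q((nk\Phi)^{-\beta^r})$ if $p<0$.*

*(b) For $p<0$, Theorem 4.1 holds for $g_p$ with the bound $O_q(n^{-\beta^r/(8q+8)})$.*

*Proof of (a).* Take $\eta=1/25$. Run Algorithm 1 in parallel for the guesses $\hat G=b2^a$ with $0\le a\le\lceil\log_2\mu\rceil$. Estimate each final value $G$ within a factor 2, and keep the best run. By (2), some guess lies in $[G^*,2G^*]$. We analyze that run and measure utilities in units of $\hat G$, so that $1/2\le G^*\le1$ and initially $G\ge1/(2\mu)$.

For $p>0$, use $\tau=4/p$. Since $0\le\phi(G)\le1/p$, Lemma 3.2(i) gives $\|\mathbf x\|_1\le k/2$, so $\mathbf x$ is not frozen. By part (ii), either $G\ge1/4$ or $G^{p-1}\le16/p$. In both cases $G=\Omega_p(1)$.

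For $p<0$, set

$$D=2^{q+5}/q\ge4,\qquad\rho_s=D\,2^{r-s}\mu^{\beta^s},\qquad\tau_s=\rho_s^{q+1}/4.$$

Initially $G\ge1/\rho_0$. After a completed pass $s$, we have $G\ge1/\rho_s$. Otherwise $G<1/4$ and $(G^*-G)G^{-q-1}>\tau_s$, contrary to Lemma 3.2(ii).

As $\phi<0$, pass $s$ increases $\phi(G)$ by at most $\rho_{s-1}^q/q$. It therefore increases $\|\mathbf x\|_1/k$ by at most

$$\frac{2\rho_{s-1}^q}{q\tau_s}=\frac{2^{q+3}}{qD}\,2^{-(r-s)}=\frac{2^{-(r-s)}}4.$$

These terms sum to at most $1/2$. So every pass is completed, and finally $G\ge\mu^{-\beta^r}/D$. □

*Proof of (b).* Let $K=2^{q+2}$ and $\rho=n^{\beta^r/(8q+8)}/K$. We may assume that $\rho\ge2$ and that $n$ is large. Starting from $h_{r+1}=P_{r+1}=1$, define for $\ell=r,\dots,1$

$$L_\ell=\lceil\rho h_{\ell+1}\rceil,\qquad P_\ell=L_\ell P_{\ell+1},\qquad h_\ell=2(2L_\ell)^{1/q}h_{\ell+1}.$$

Then $h_\ell^q=2^{(q+1)(r+1-\ell)}P_\ell$. From $L_\ell\le2\rho h_{\ell+1}$ we get $K\rho h_\ell\le(K\rho h_{\ell+1})^{1/\beta}$, and so $K\rho h_1\le n^{1/(8q+8)}$. In particular, $\rho h_1\le n^{1/8}$ and $2^r\le P_1\le n^{1/8}$. Put $N=\lfloor n/P_1\rfloor$.

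*Sets.* Use the tree of Lemma 4.2, with pointers $\pi$ and $X_\emptyset=[n]$. For a node $w$ of depth $\ell\in[r]$, let $X_w$ be a uniformly random subset of its parent's set, of size $NP_{\ell+1}$. We require that

$$|X_w\cap X_{w'}|\le2N/L_\ell\tag{7}$$

whenever $w'$ has depth $r$ and first differs from $w$ at position $\ell$. Given the sets on the path to $w'$, the left side is hypergeometric with mean at most $N/L_\ell$. Each of the $\exp(O(\sqrt n\log n))$ conditions thus fails with probability $\exp(-\Omega(n^{3/4}))$. Fix sets satisfying all of them, independently of the pointers.

*Elements.* A node $w$ of depth $r$ contributes $t$ elements $(w,c)$, with vector $\mathbb 1_{X_w}$ if $c=\pi(w)$ and zero otherwise. A node $w$ of depth $\ell-1<r$ contributes the vector $h_\ell\mathbb 1_{X_w\setminus X_{w\pi(w)}}$. These elements arrive by decreasing depth, followed by the $n$ unit vectors multiplied by $h_1$. Dividing all values by $h_1$ gives $\Phi=1$ and changes no ratio. Again $m\le kt^{r+2}$.

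Let $w_0,\dots,w_r$ be the pointer path, and call $(w_r,\pi(w_r))$ the key. Each player can generate the elements of her own depth. By Lemma 4.2, we can fix pointers for which the pick is the key with probability at most $n^{-1/4}\le1/\rho$.

*The optimum.* The sets $A_\ell=X_{w_{\ell-1}}\setminus X_{w_\ell}$ for $\ell\le r$, together with $A_{r+1}=X_{w_r}$, partition the agents. They satisfy $|A_\ell|\le2NP_\ell$. Choose the element $h_\ell\mathbb 1_{A_\ell}$ with probability $2^{-(r+2-\ell)}$. The resulting expected utilities satisfy

$$\sum_iu_i^{-q}\le\sum_{\ell=1}^{r+1}2NP_\ell\,2^{q(r+2-\ell)}h_\ell^{-q}\le KN.$$

*The algorithm.* Consider the average value of an element to the $N$ agents in $A_{r+1}$.

- It is 1 for the key, and 0 for all other elements of nodes on the path.
- For a node that first leaves the path at position $\ell$, it is at most $2h_{\ell+1}/L_\ell\le2/\rho$, by (7).
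- For a scaled unit vector, it is at most $h_1/N\le2/\rho$.

The algorithm therefore gives these agents an average expected utility of at most $3/\rho$. By Jensen's inequality, its utilities satisfy $\sum_iu_i^{-q}\ge N(\rho/3)^q$. Its ratio is at most $3K^{1/q}/\rho$. □

## 6 Conclusion

The aggregation function determines how often the input must be read. For every fixed finite $p\le1$, we found the number of passes needed for a constant ratio up to an additive constant. For Nash welfare, we determined the entire tradeoff between passes and ratio up to a constant factor.

Several questions remain open. For $p<0$, our exponents match only up to a factor depending on $p$, and our algorithm uses polynomial rather than near-linear memory. Our lower bounds use adversarial order and elements that benefit many agents at once. We do not know whether $\log^*n$ passes are needed in random order, or for the assignment of private items.

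## References

Assadi, S.; and Sundaresan, J. 2026. Settling the Pass Complexity of Streaming Set Cover. arXiv:2610.01007.

Badanidiyuru, A.; Mirzasoleiman, B.; Karbasi, A.; and Krause, A. 2014. Streaming Submodular Maximization: Massive Data Summarization on the Fly. In *KDD*.

Badanidiyuru, A.; and Vondrák, J. 2014. Fast Algorithms for Maximizing Submodular Functions. In *SODA*.

Banerjee, S.; Gkatzelis, V.; Gorokh, A.; and Jin, B. 2022. Online Nash Social Welfare Maximization with Predictions. In *SODA*.

Banerjee, S.; Gkatzelis, V.; Hossain, S.; Jin, B.; Micha, E.; and Shah, N. 2023. Proportionally Fair Online Allocation of Public Goods with Predictions. In *IJCAI*.

Becker, R.; Kodric, B.; and Vinci, C. Greedily Maximizing Ex-Ante Fairness.

Chakrabarti, A.; Cormode, G.; and McGregor, A. 2008. Robust Lower Bounds for Communication and Stream Computation. In *STOC*.

Chakrabarti, A.; and Wirth, A. 2016. Incidence Geometries and the Pass Complexity of Semi-Streaming Set Cover. In *SODA*.

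Dughmi, S. 2011. A Truthful Randomized Mechanism for Combinatorial Public Projects via Convex Optimization. In *EC*.

El Halabi, M.; Mitrović, S.; Norouzi-Fard, A.; Tardos, J.; and Tarnawski, J. 2020. Fairness in Streaming Submodular Maximization: Algorithms and Hardness. In *NeurIPS*.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *J. Amer. Statist. Assoc.*, 58: 13–30.

Huang, C.-C.; and Kakimura, N. 2018. Multi-Pass Streaming Algorithms for Monotone Submodular Function Maximization. arXiv:1802.06212.

Huang, Z.; Lee, C. S.; Shu, X.; and Wang, Z. 2025. The Long Arm of Nashian Allocation in Online p-Mean Welfare Maximization. In *ICALP*.

Norouzi-Fard, A.; Tarnawski, J.; Mitrović, S.; Zandieh, A.; Mousavifar, A.; and Svensson, O. 2018. Beyond 1/2-Approximation for Submodular Maximization on Massive Data Streams. In *ICML*.

*Optimal Streaming Submodular Maximization over Matroids and Knapsacks.* 2026. arXiv:2612.11684.
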